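\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mm}{\boldsymbol{\mu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stable Operator Splitting: A Universal Second-Order Barrier\\
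and a Primal-Dual Framework of Arbitrary Order in Every Sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operator splitting integrates an evolution equation by working with one of its terms at a time. The Sheng--Suzuki theorem limits the order to two when forward flows are combined with nonnegative weights. These sign conditions are sufficient for stability but not necessary, and many higher-order schemes violate them. In this paper, we determine the orders that stability itself allows. We first show that no splitting scheme of order three is stable for all dissipative operators. This covers weights of any sign, rational and exponential local solves, explicit evaluations, auxiliary variables and multistep formulas. Every such scheme of order three is unstable on some pair of $2\times 2$ matrices. We then show that the barrier disappears once the numerical ranges lie in any sector narrower than the half-plane. For every such sector and every order, we construct a scheme that is contractive for all stepsizes and any number of non-commuting operators. It uses only resolvents with real positive steps, and it has exactly the right steady states. Both results come from treating a splitting scheme as a federated algorithm. The barrier measures client drift, and the construction extends the primal-dual method FedPD.
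\end{abstract}

\section{Introduction}

Operator splitting is a standard tool for evolution equations that consist of several parts, such as diffusion in different directions, transport and reaction \cite{HV,BCM}. A time step repeats three operations: S1) each part receives a copy of the current state; S2) each part advances its copy using only its own operator; S3) the results are combined linearly. The operators usually come from a fine spatial grid and have very large norms. One therefore wants schemes that are stable for every stepsize.

The same three operations form the ``computation then aggregation'' protocol of federated learning, with one operator per agent. Zhang, Hong, Dhople, Yin and Liu \cite{FedPD} analyzed all linear protocols of this type at once. They exposed the drift of local updates with two agents whose quadratic losses cancel. Their algorithm FedPD removes the drift by giving every agent a proximal subproblem and a multiplier. We use these ideas on a problem that they do not consider, the largest order of a stable splitting scheme.

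\medskip
\noindent{\bf \underline{Problem Formulation.}} For $N\ge 2$ matrices $A_i\in\C^{d\times d}$, which need not commute, consider
\begin{equation}\label{eq:problem}
\dot\xx(t)=-\bar A\,\xx(t),\qquad \bar A:=\frac1N\sum_{i=1}^N A_i .
\end{equation}
Throughout, a bar denotes the average over $i$. The basic assumption is that no part increases the Euclidean norm.

\begin{assumption}\label{as:acc}
{\rm\textsf{(Accretive)}} $\re\lin{A_i\vv,\vv}\ge0$ for all $\vv$ and $i$.
\end{assumption}

Parabolic problems satisfy a stronger condition with an angle $\alpha<\pi/2$. For $\alpha=\pi/2$ it reduces to A\ref{as:acc}.

\begin{assumption}\label{as:sec}
{\rm\textsf{($\alpha$-Sectorial)}} $\lin{A_i\vv,\vv}\in\{\rho e^{\mathrm i\theta}:\rho\ge0,\ |\theta|\le\alpha\}$ for all $\vv$ and $i$.
\end{assumption}

Next we specify what an agent may compute, and what a scheme is. Let $\C_+:=\{z:\re z>0\}$.

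\begin{definition}[Local function]\label{def:local}
A \emph{local function} $\varphi$ is holomorphic on an open set containing $\overline{\C_+}$ and has the following behavior at infinity. There is a function $\varphi^\infty$, meromorphic at $\infty$, such that for all $n$ and all $\theta<\pi/2$,
\[
\varphi(z)-\varphi^\infty(z)=O(|z|^{-n})\qquad\text{as } z\to\infty,\ |\arg z|\le\theta .
\]
\end{definition}

Local functions form an algebra. It contains the polynomials (explicit steps), the rational functions without poles in $\overline{\C_+}$ (implicit steps), the functions $e^{-\tau z}$ with $\tau\ge0$ (forward flows), and functions such as $(1-e^{-z})/z$ (forced flows).

\begin{definition}[Splitting scheme]\label{def:scheme}
A \emph{splitting scheme} with $r\ge1$ registers is a recursion
\begin{equation}\label{eq:scheme}
\ww^{n+1}=\Phi(hA_1,\dots,hA_N)\,\ww^n,\qquad \ww^n\in(\C^d)^r,
\end{equation}
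where $h$ is the stepsize. Each of the $r\times r$ blocks of $\Phi$ is a fixed finite linear combination, with complex coefficients, of finite products of matrices $\varphi(hA_i)$ with $\varphi$ local. The scheme is \emph{$A(\alpha)$-stable} if $\Phi(A_1,\dots,A_N)$ has spectral radius at most one whenever A\ref{as:sec} holds. It is \emph{$A$-stable} if this is true for $\alpha=\pi/2$.
\end{definition}

\begin{definition}[Order]\label{def:order}
The scheme has \emph{order $p$} if the following two conditions hold. First, $1$ is an algebraically simple eigenvalue of the $r\times r$ matrix $\Phi(0,\dots,0)$. Second, for any fixed $A_1,\dots,A_N$ there are linear maps $\Gamma(h):\C^d\to(\C^d)^r$, converging to an injective map as $h\downarrow0$, with
\begin{equation}\label{eq:order}
\Phi(hA_1,\dots,hA_N)\,\Gamma(h)-\Gamma(h)\,e^{-h\bar A}=O(h^{p+1}).
\end{equation}
\end{definition}

Three comments are in order. First, the spectral radius condition is weaker than contractivity or power-boundedness, which makes a barrier proved under it stronger. Second, Definition~\ref{def:order} is the usual one for general linear methods. The starting map $\Gamma$ is arbitrary, so pre- and post-processing are included. Third, simplicity of the eigenvalue $1$ holds for all consistent one-step methods and all consistent zero-stable linear multistep methods. It excludes running several complete integrations and extrapolating only their outputs. That device also evades Dahlquist's classical barrier.

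\medskip
\noindent{\bf \underline{Questions to address.}} Strang's scheme \cite{Strang} is $A$-stable and has order two. We ask what it takes to do better.

\noindent\textsf{Q1 (local solves).} Can more elaborate work with each single operator give an $A$-stable scheme of order three?

\noindent\textsf{Q2 (aggregation).} Can negative or complex weights do so?

\noindent\textsf{Q3 (memory).} Can multipliers or past time steps do so?

\noindent\textsf{Q4 (assumptions).} How much must A\ref{as:acc} be strengthened before every order becomes attainable?

\medskip
\noindent{\bf \underline{Related Works.}} The closest earlier result is due to Sheng \cite{Sheng}: a positive combination of products of forward flows has order at most two. Suzuki \cite{Suzuki} and Goldman and Kaper \cite{GK} proved related statements, and Blanes and Casas \cite{BC} treated processed products. These arguments rest on the signs of the coefficients. They do not apply to schemes with negative weights, or to general rational or multistep schemes.

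Many schemes of higher order lie in this gap; see \cite[Ch.~IV]{HV} and \cite{BCM}. Examples are extrapolated Strang splitting \cite{Descombes}, alternating direction methods based on backward differentiation \cite{BruCub} or additive Runge--Kutta formulas \cite{GARK}, and implicit-explicit multistep methods \cite{RSSZ}. Their stability theory uses extra structure, such as commuting operators, a bounded part, or one operator dominating the other. To our knowledge, it has remained open whether any splitting scheme of order three is stable under A\ref{as:acc} alone.

For Q4, the main approach uses complex time steps. Castella et al.\ \cite{CCDV} and Hansen and Ostermann \cite{HO} reached order $14$ in this way, and \cite{BCCM} went further. A step of argument $\theta$ is contractive on the whole class A\ref{as:sec} only if $\alpha+|\theta|\le\pi/2$. Composing a second-order scheme with steps $\gamma_jh$ gives order three only if $\sum_j\gamma_j^3=0$, so some step has $|\theta|\ge\pi/6$. These compositions therefore need $\alpha\le\pi/3$, and the admissible angle of the known ones shrinks as the order grows.

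For linear multistep methods without splitting, the corresponding picture is classical. $A$-stability limits the order to two \cite{Dahlquist}, while higher orders are possible for every $\alpha<\pi/2$ \cite{Widlund,GS}. That barrier is removed by using several stages. It does not imply ours, which allows any number of stages.

\begin{table}[t]
\centering\small
\caption{\small Order barriers (top) and unconditionally stable schemes for non-commuting operators (bottom). SS indicates whether steady states are preserved exactly.}\label{tab:summary}
\begin{tabular}{l|l|l|l|l}
\hline
Barrier & Local solves & Weights & Memory & Order\\
\hline
\cite{Sheng,Suzuki,GK} & forward flows & nonnegative & none & $p\le2$\\
\cite{BC} & forward flows & one product & processing & $p\le2$\\
{\bf Theorem~\ref{th:barrier}} & any local function & any & any finite & $p\le2$\\
\hline\hline
Scheme & Local solves & Angle & SS & Order\\
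\hline
Strang \cite{Strang} & forward flows & $\pi/2$ & no & $2$\\
Peaceman--Rachford \cite{PR}, $N=2$ & real rational & $\pi/2$ & yes & $2$\\
Compositions \cite{CCDV,HO,BCCM} & complex flows & at most $\pi/3$ & no & specific $p\ge3$\\
{\bf Theorem~\ref{th:main}} & real resolvents & any $\alpha<\pi/2$ & yes & any $p$\\
\hline
\end{tabular}
\end{table}

\medskip
\noindent{\bf \underline{Our Main Contributions.}} First, we answer Q1--Q3 in the negative, even when all three resources are used together (Theorem~\ref{th:barrier}). Second, we answer Q4 with a primal-dual scheme that, for any $p$ and any $\alpha<\pi/2$, {\it i)} is contractive for every stepsize, {\it ii)} preserves steady states, and {\it iii)} has order $p$ with an error constant independent of the norms of the operators (Theorem~\ref{th:main}). Together with Strang's scheme, these results give a complete classification.

\begin{corollary}
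Let $N\ge2$, $p\ge1$ and $0\le\alpha\le\pi/2$. An $A(\alpha)$-stable splitting scheme of order $p$ exists if and only if $p\le2$ or $\alpha<\pi/2$.
\end{corollary}

\section{Addressing Open Questions}\label{sec:barrier}

We begin with Q1--Q3. Definition~\ref{def:scheme} puts no limit on the number of local solves, aggregations or registers in a time step. The following theorem is proved in Appendix~\ref{app:barrier}.

\begin{theorem}\label{th:barrier}
No $A$-stable splitting scheme has order three. More precisely, for every splitting scheme of order $p\ge3$ there are $A_1,\dots,A_N\in\C^{2\times2}$ satisfying A\ref{as:acc} such that $\Phi(A_1,\dots,A_N)$ has an eigenvalue of modulus greater than one.
\end{theorem}

\begin{remark}[Proof idea]
Following the cancelling losses in \cite[Claim~2.2]{FedPD}, we use two agents whose differences vanish in the average:
\begin{equation}\label{eq:pair}
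A_\pm=\begin{pmatrix}s&\pm u\\ \mp u&y\end{pmatrix},\qquad \frac{A_++A_-}{2}=\begin{pmatrix}s&0\\0&y\end{pmatrix}.
\end{equation}
The exact solution does not depend on $u$, but a splitting scheme does. We call the resulting error in the slow decay rate $s$ the \emph{drift}. The proof has two parts.

For moderate $y$, stability gives the normalized drift a nonnegative real part, and order three makes it very small near $y=0$. These facts are compatible only if the drift vanishes to second order at $s=0$, for \emph{every} $y$.

For very large $y$, each agent sees its own slow rate $s+u^2/y$. A scheme can cancel the extra term only through further eigenvalues close to $1$. These modes play the role of the multipliers of FedPD. We show that stable modes of this kind can cancel the drift to first order in $s$, but not to second order. \hfill$\blacksquare$
\end{remark}

\begin{remark}[Related techniques]
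The use of functions with positive real part goes back to Dahlquist \cite{Dahlquist}. The Puiseux argument in Lemma~\ref{le:fast} is familiar from the local theory of stable polynomials \cite{BKPS}. Shen \cite{Shen} observed, for one projection method, that higher-order extrapolation of a multiplier (the pressure)ausing instability. The second part of our proof is a general obstruction of the same nature. \hfill$\blacksquare$
\end{remark}

\begin{remark}[Consequences]
Let $\rho>1$ be the modulus in Theorem~\ref{th:barrier}, and consider the maximal accretive operators $\bigoplus_{k\ge1}kA_i$ on $\ell^2$. With $h=1/n$, the $n$-th power of the step has norm at least $\rho^n$. So the scheme blows up on a fixed problem and a fixed time interval as $h\to0$. For real schemes, the matrices can be taken real and $4\times4$. The barrier also applies to splitting for nonlinear monotone operators, since linear operators are a special case. \hfill$\blacksquare$
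\end{remark}

\section{The Filtered Primal-Dual Framework}\label{sec:framework}

The hard instances above use the whole half-plane. We now address Q4 and show that any smaller sector is enough. To discuss steady states we allow constant sources, so that the equation is $\dot\xx=-\frac1N\sum_i(A_i\xx-\cc_i)$.

\subsection{The Proposed Algorithm}

The state consists of the solution and one multiplier per agent:
\begin{equation}\label{eq:norm}
\ww=(\xx,\mm_1,\dots,\mm_N),\qquad \sum_i\mm_i=0,\qquad
\norm{\ww}^2:=\norm{\xx}^2+\frac1N\sum_i\norm{\mm_i}^2 .
\end{equation}
In each round, agent $i$ computes
\[
\yy_i=(I+\eta A_i)^{-1}(\xx+\mm_i+\eta\cc_i).
\]
Suppose that $A_i\yy-\cc_i$ is the gradient of a convex quadratic $f_i$. Then $\yy_i$ minimizes the local augmented Lagrangian $f_i(\yy)-\frac1\eta\lin{\mm_i,\yy-\xx}+\frac1{2\eta}\norm{\yy-\xx}^2$, as in FedPD.

This step damps the agent's residual by $(I+\eta A_i)^{-1}$, which gives stability but limits the accuracy. We undo the damping on the non-stiff modes only, by a local filter. Set
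\begin{equation}\label{eq:filter}
\beta:=\frac{p(p+1)}2,\quad K:=\frac{5\beta^2}{\cos^2\alpha},\quad
J_i:=(I+K\eta A_i)^{-1},\quad F_i:=\frac1K\,J_i\sum_{k=1}^pk\,(I-J_i)^k .
\end{equation}
A time step runs $p$ rounds and averages the iterates with the weights
\begin{equation}\label{eq:weights}
\gamma_k:=\frac1{k!}\sum_{j=0}^{p-k}\frac{(-1)^j}{j!}\ \ge0,\qquad k=0,\dots,p .
\end{equation}

\begin{algorithm}[t]
\caption{Filtered Primal-Dual Splitting}\label{alg:main}
\begin{algorithmic}\small
\STATE {\bf Input:} $\xx(0)$, stepsize $h$, order $p$, angle $\alpha$
\STATE {\bf Initialize:} $\eta=2h$, $\ww^0=(\xx(0),0,\dots,0)$
\FOR{$n=0,1,\dots$}
\STATE $(\xx,\mm_1,\dots,\mm_N)=\ww^{n,0}:=\ww^n$
\FOR{$k=1,\dots,p$}
\STATE \textsf{Local solve}, for all $i$: $\vv_i=\xx-(I+\eta A_i)^{-1}(\xx+\mm_i+\eta\cc_i)$
\STATE \textsf{Local filter}, for all $i$: $\qq_i=(I+F_i)\vv_i$
\STATE \textsf{Aggregate}: $\xx\leftarrow\xx-\frac12\bar\qq$, \quad $\mm_i\leftarrow\mm_i+\frac12(\qq_i-\bar\qq)$
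\STATE $\ww^{n,k}=(\xx,\mm_1,\dots,\mm_N)$
\ENDFOR
\STATE $\ww^{n+1}=\sum_{k=0}^p\gamma_k\ww^{n,k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}

Algorithm~\ref{alg:main} is a splitting scheme with $r=N$ registers. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let $p\ge1$, and suppose that A\ref{as:sec} holds with $\alpha<\pi/2$. For every $h>0$, Algorithm~\ref{alg:main} has the following properties.

\noindent{\bf i)} The map $\ww^n\mapsto\ww^{n+1}$ is nonexpansive in the norm \eqref{eq:norm}.

\noindent{\bf ii)} Its fixed points are exactly the states with $\bar A\xx=\bar\cc$ and $\mm_i=\eta(A_i\xx-\cc_i)$.

\noindent{\bf iii)} It has order $p$. If all $\cc_i=0$ and $nh\le T$, then the first component $\xx^n$ of $\ww^n$ satisfies
\begin{equation}\label{eq:error}
\norm{\xx^n-\xx(nh)}\le C\,T\,h^p M,\qquad
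M:=\max_{i_1,\dots,i_{p+1}}\ \max_{0\le t\le T}\norm{A_{i_1}\cdots A_{i_{p+1}}\xx(t)},
\end{equation}
where $C$ depends only on $p$, $\alpha$ and $N$.
\end{theorem}

\begin{remark}[Cost]
A time step uses $p$ aggregations and $p(p+2)$ linear solves per agent. Each agent needs only the two matrices $I+\eta A_i$ and $I+K\eta A_i$. These counts do not depend on $\alpha$ or on the stiffness, and real problems stay real. \hfill$\blacksquare$
\end{remark}

\begin{remark}[Limitations]
The bound \eqref{eq:error} is uniform over spatial grids as long as $M$ stays bounded. This regularity requirement is of the same type as in \cite{HO}, and boundary conditions can violate it. The constant $C$ involves powers of $K$, so it is large for high orders and wide sectors. We have not optimized it, and we make no claim of practical efficiency. \hfill$\blacksquare$
\end{remark}

\subsection{Connection with Other Algorithms}

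\noindent{\bf FedPD.} Remove the filter and the factors $\frac12$ from a round. What remains is one iteration of FedPD with exact local solves and no skipped communication, written in the variables $\xx+\mm_i=\xx_0-\eta\lambda_i$ of \cite{FedPD}. That iteration is the Douglas--Rachford method \cite{LM} on a product space. In Algorithm~\ref{alg:main}, the multipliers give the exact steady states, while the filter and the averaging give the order.

\noindent{\bf Regularized and balanced splitting.} Replacing operators by bounded regularizations, and keeping one copy of the solution per operator, are established devices for low-order schemes \cite{Vab}. Zero-sum corrections that restore steady states appear in \cite{SGMS}. The weights \eqref{eq:weights} are those of linear strong-stability-preserving Runge--Kutta methods \cite{GST}. The new ingredient is the filter \eqref{eq:filter}, together with the estimate showing that the primal-dual energy absorbs it (Lemma~\ref{le:energy}).

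\section{Worked Examples}

We illustrate the barrier with exact calculations; no numerical experiments are reported. Let $a$ and $b$ be the slow and fast eigenvalues of $A_\pm$, and let $E(a,b)$ be the drift defined in \eqref{eq:drift} below. Stability and order three would force $E(0,b)=\partial_aE(0,b)=0$.

For $\Phi=\varphi(A_+)\varphi(A_-)$, in the notation of Appendix~\ref{app:construction}, the characteristic polynomial is
\[
(\zeta-\varphi(a)^2)(\zeta-\varphi(b)^2)-4\delta(1+\delta)\,(\varphi(a)-\varphi(b))^2\,\zeta .
\]
Differentiating its slow root in $\delta$ gives
\[
E(a,b)=b-a-4\,\frac{\varphi(a)-\varphi(b)}{\varphi(a)+\varphi(b)} .
\]

The choice $\varphi(z)=e^{-z/2}$ has the same spectrum as Strang's scheme. Here $E(0,b)=b-4\tanh(b/4)$, so there is drift even at a steady state, as for federated averaging.

The choice $\varphi(z)=(4-z)/(4+z)$ has the same spectrum as the Peaceman--Rachford scheme. Here $E(a,b)=-ab(b-a)/(16-ab)$. The drift vanishes at $a=0$, but $\partial_aE(0,b)=-b^2/16\ne0$. The second eigenvalue $\varphi(b)^2\approx1-16/b$ is the multiplier mode. The stiff limit \eqref{eq:H} is $H(X)=X/(X-16)$, whose zero at the origin is simple. Order three would require a double zero.

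\section{Conclusion}

We studied splitting schemes as protocols that alternate local computation with linear aggregation. Under accretivity alone, stability limits the order to two, whatever the local solves, weights and memory. In every narrower sector, a filtered form of FedPD attains every order. We leave open the best error constants as $\alpha\to\pi/2$, and a nonlinear counterpart of Theorem~\ref{th:main}.

\appendix

\section{Proof of Theorem~\ref{th:barrier}}\label{app:barrier}

\subsection{Notation}

It suffices to treat $N=2$, because $\Phi(\frac N2A_1,\frac N2A_2,0,\dots,0)$ is a two-operator scheme of the same order. Throughout this appendix we assume, for a contradiction, that $\Phi$ has order three and that its spectral radius is at most one for all accretive $2\times2$ pairs. Taking diagonal matrices, the same then holds for scalars in $\overline{\C_+}$.

We write $O_k$ for a function that is holomorphic near the origin and whose Taylor series contains only terms of total degree at least $k$. We use the theorems of Hurwitz, Weierstrass (preparation) and Puiseux, and the following fact.

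\begin{itemize}
\item[(B)] If $G$ is holomorphic near $0$, $G(z)=O(z^2)$, and $\re G\ge0$ on an open half-disc centered at $0$, then $G\equiv0$.
\end{itemize}

Indeed, a nonzero leading term $cz^k$ with $k\ge2$ has negative real part along some ray of the half-disc.

\subsection{Main Constructions}\label{app:construction}

Let $a,b,\delta\in\C$, and choose $\omega$ with $\omega^2=\delta(1+\delta)$. Define
\[
\Pi_\pm:=\begin{pmatrix}1+\delta&\mp\omega\\ \pm\omega&-\delta\end{pmatrix},\qquad
A_\pm:=a\,\Pi_\pm+b\,(I-\Pi_\pm).
\]
The matrices $\Pi_\pm$ have trace $1$ and determinant $0$, so they are projections. The two agents thus have the same eigenvalues $a,b$, and $\delta$ measures how much their eigenvectors differ. The pair has the form \eqref{eq:pair}, with
\begin{equation}\label{eq:coords}
s=a-(b-a)\delta,\qquad y=b+(b-a)\delta,\qquad u=(b-a)\omega .
\end{equation}
Both matrices are accretive in each of the following cases.

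\begin{itemize}
\item[(C1)] $\delta\in[-1,0]$ and $a,b\in\C_+$. Then $\omega$ is imaginary, and $\Pi_\pm$ are orthogonal projections.
\item[(C2)] $\re y>0$ and $(\im u)^2\le\re s\cdot\re y$. This is read off from $A_\pm+A_\pm^*$.
\end{itemize}

We describe an eigenvalue $e^{-\lambda}$ by its decay rate $\lambda$, and set
\[
\chi(\lambda,a,b,\delta):=\det\big(e^{-\lambda}I_{2r}-\Phi(A_+,A_-)\big),\qquad
\chi_0(\lambda,z):=\det\big(e^{-\lambda}I_r-\Phi(z,z)\big).
\]
Stability says that $\chi\ne0$ whenever $\re\lambda<0$ and $A_\pm$ are accretive. At $\delta=0$ both matrices equal $\diag(a,b)$, so
\begin{equation}\label{eq:factor}
\chi(\lambda,a,b,0)=\chi_0(\lambda,a)\,\chi_0(\lambda,b).
\end{equation}

\subsection{Properties}

The first lemma expresses the order in terms of eigenvalues.

\begin{lemma}\label{le:order}
Fix $A_1,A_2\in\C^{d\times d}$. For small $h>0$, the matrix $\Phi(hA_1,hA_2)$ has exactly $d$ eigenvalues near $1$. They are the eigenvalues of $e^{-L(h)}$ for a matrix $L(h)=h\bar A+O(h^4)$. In particular, near the origin $\chi_0(\lambda,z)$ is a nonvanishing holomorphic multiple of $\lambda-\lambda_0(z)$, where $\lambda_0(z)=z+O(z^4)$.
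\end{lemma}

\begin{proof}
Let $\mathcal P(h)$ be the spectral projection for the eigenvalues near $1$. It is continuous at $h=0$, and it has rank $d$ by Definition~\ref{def:order}. By \eqref{eq:order}, the injective limit $\Gamma(0)$ maps into the range of $\mathcal P(0)$. Hence $\tilde\Gamma:=\mathcal P(h)\Gamma(h)$ is a bijection onto the range of $\mathcal P(h)$, with an inverse that stays bounded as $h\downarrow0$.

Multiplying \eqref{eq:order} by $\mathcal P(h)$ gives $\tilde\Gamma^{-1}\Phi\tilde\Gamma=e^{-h\bar A}+O(h^4)$. We take the logarithm to obtain $L(h)$. The last claim follows from the case $d=1$, $A_1=A_2=1$, and the implicit function theorem.
\end{proof}

The next lemma is the only place where we use that each local solve involves a single operator.

\begin{lemma}\label{le:infinity}
The function $\chi$ is a polynomial in $e^{-\lambda}$ and $\delta$, with coefficients holomorphic in $(a,b)$. There are functions $\chi^\infty(\lambda,a,\sigma,\delta)$ and $\chi_0^\infty(\lambda,\sigma)$, holomorphic near the origin, such that for all $n$ and all $\theta<\pi/2$,
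\[
\chi(\lambda,a,1/\sigma,\delta)-\chi^\infty=O(|\sigma|^n),\qquad
\chi_0(\lambda,1/\sigma)-\chi_0^\infty=O(|\sigma|^n)
\]
as $\sigma\to0$ with $|\arg\sigma|\le\theta$, uniformly for $(\lambda,a,\delta)$ near $0$. The function $\chi_0^\infty$ is a monic polynomial of degree $r$ in $e^{-\lambda}$, and the second estimate holds for each coefficient. Moreover, $\chi^\infty(\lambda,a,\sigma,0)=\chi_0(\lambda,a)\chi_0^\infty(\lambda,\sigma)$.
\end{lemma}

\begin{proof}
We have $\varphi(A_\pm)=\varphi(a)\Pi_\pm+\varphi(b)(I-\Pi_\pm)$. So $\chi$ is a polynomial in $e^{-\lambda}$, $\delta$, $\omega$ and finitely many values $\varphi(a)$, $\varphi(b)$. Conjugation by $\diag(1,-1)$ replaces $\omega$ by $-\omega$, so only $\omega^2=\delta(1+\delta)$ appears. Thus
\[
\chi=\sum_{j=0}^{2r}\sum_{k=0}^{D}e^{-j\lambda}\delta^k\,c_{jk}(a,b)
\]
for some $D$, where each $c_{jk}$ is a finite sum $\sum_l\varphi_l(a)\psi_l(b)$ with local functions $\varphi_l,\psi_l$.

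In case (C1) all eigenvalues of $\Phi$ lie in the closed unit disc. Hence $|\sum_k\delta^kc_{jk}(a,b)|\le\binom{2r}{j}$. Interpolating at $D+1$ points of $[-1,0]$ shows that each $c_{jk}$ is bounded on $\C_+^2$.

We may take the $\varphi_l$ linearly independent, and then choose points $a_m\in\C_+$ for which the matrix $(\varphi_l(a_m))$ is invertible. Each $\psi_l$ is a linear combination of the functions $c_{jk}(a_m,\cdot)$, so it is bounded on $\C_+$. Therefore $\psi_l^\infty$ has no pole at $\infty$. We obtain $\chi^\infty$ by replacing $\psi_l(b)$ with $\psi_l^\infty(1/\sigma)$.

The coefficients of $\chi_0$ are also bounded local functions, and we define $\chi_0^\infty$ in the same way. By \eqref{eq:factor}, the two sides of the last identity differ by $O(\sigma^n)$ for all $n$ as $\sigma\downarrow0$. Both are holomorphic, so they are equal.
\end{proof}

Now we locate the eigenvalues that approach $1$ in the stiff limit. These are the multiplier modes.

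\begin{lemma}\label{le:fast}
{\rm(a)} $\chi_0(0,b)\ne0$ for all $b\in\C_+$.

\noindent{\rm(b)} The lowest-degree homogeneous part of $\chi_0^\infty$ at the origin is a nonzero multiple of $\prod_{j=1}^m(\lambda-\kappa_j\sigma)$, for some $m\ge0$ and real numbers $\kappa_j>0$.
\end{lemma}

\begin{proof}
(a) The functions $\chi_0(-1/n,\cdot)$ have no zeros in $\C_+$. Their limit $\chi_0(0,\cdot)$ is not identically zero, by Lemma~\ref{le:order}. Hurwitz's theorem gives the claim.

(b) We first show that $\chi_0^\infty(0,\cdot)\not\equiv0$. By (a) and stability, the eigenvalues of $I-\Phi(b,b)$ lie in $\C_+$ for $b\in\C_+$. With the principal logarithm, the function
\[
b\mapsto\exp\Big(-\frac1r\tr\log\big(I-\Phi(b,b)\big)\Big)
\]
therefore maps $\C_+$ holomorphically into $\C_+$. By the Schwarz--Pick lemma it is $O(b)$ as $b\to+\infty$. Its modulus is $|\chi_0(0,b)|^{-1/r}$. Hence $|\chi_0(0,b)|\ge cb^{-r}$ for some $c>0$ and all large real $b$, and Lemma~\ref{le:infinity} gives $\chi_0^\infty(0,\cdot)\not\equiv0$.

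Also $\chi_0^\infty(\cdot,0)\not\equiv0$, since it is monic in $e^{-\lambda}$. By the theorems of Weierstrass and Puiseux, $\chi_0^\infty$ is a nonvanishing holomorphic function times $\prod_{j=1}^m(\lambda-\ell_j(\sigma))$, where the $\ell_j$ are Puiseux series vanishing at $0$. None of them is identically zero. So $\ell_j(\sigma)=\kappa_j\sigma^{\nu_j}(1+o(1))$, with $\kappa_j\ne0$ and rational $\nu_j>0$.

The roots of monic polynomials with bounded coefficients are H\"older continuous in the coefficients. Stability and Lemma~\ref{le:infinity} thus give $\re\ell_j(\sigma)\ge-O(|\sigma|^n)$ for all $n$, along every ray in $\C_+$ and for every branch of $\ell_j$. It follows that
\[
\re\big(\kappa_je^{\mathrm i\nu_j(\theta+2\pi k)}\big)\ge0\qquad\text{for all }|\theta|<\pi/2,\ k\in\mathbb Z .
\]
Varying $\theta$ shows that $\nu_j\le1$. Suppose that $\nu_j<1$, with denominator $q\ge2$ in lowest terms. The numbers in parentheses sum to zero over $k=0,\dots,q-1$, so all their real parts vanish. This cannot hold for an interval of $\theta$. Hence $\nu_j=1$, and then the inequality forces $\kappa_j>0$.
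\end{proof}

Fix $b\in\C_+$. By \eqref{eq:factor} and Lemmas~\ref{le:order} and~\ref{le:fast}(a), $\lambda=0$ is a simple zero of $\chi(\cdot,0,b,0)$. It continues to a holomorphic root $\lambda(a,b,\delta)$ near $(0,b,0)$, with $\lambda(a,b,0)=\lambda_0(a)$. This root is the scheme's approximation to the slow rate $s$. We define the \emph{drift} as
\begin{equation}\label{eq:drift}
E(a,b):=\partial_\delta(\lambda-s)\big|_{\delta=0}
=b-a-\frac{\partial_\delta\chi}{\partial_\lambda\chi}\big(\lambda_0(a),a,b,0\big).
\end{equation}

\begin{lemma}\label{le:drift}
$E(0,b)=\partial_aE(0,b)=0$ for all $b\in\C_+$.
\end{lemma}

\begin{proof}
Let $G_0(b):=E(0,b)/b^2$ and $G_1(b):=\partial_aE(0,b)/b^2$. Both are holomorphic on $\C_+$.

\smallskip
\noindent{\bf Step 1) Consequences of the order.} Near the origin of $\C^4$, $\chi$ is a nonvanishing multiple of a polynomial $W=\lambda^2-W_1\lambda+W_0$, with $W_0,W_1$ holomorphic in $(a,b,\delta)$. Multiplying $A_\pm$ by $h$ multiplies $a,b$ by $h$ and leaves $\delta$ unchanged. Taking the trace and determinant of $L(h)$ in Lemma~\ref{le:order} gives
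\[
W_1(ha,hb,\delta)=h(s+y)+O(h^4),\qquad W_0(ha,hb,\delta)=h^2sy+O(h^5).
\]
This holds for all $(a,b)$ and all small $\delta$. So it determines the Taylor terms in $(a,b)$ of $W_1$ up to degree three, and those of $W_0$ up to degree four.

By \eqref{eq:coords}, $s+y=a+b$ and $\partial_\delta(sy)|_{\delta=0}=-(a-b)^2$. At the point $(\lambda_0(a),a,b,0)$ we therefore have
\[
\partial_\delta W=-(a-b)^2+O_5,\qquad
\partial_\lambda W=\lambda_0(a)-\lambda_0(b)=(a-b)(1+O_3),
\]
where the remainders are functions of $(a,b)$. Substituting into \eqref{eq:drift} gives $E(a,b)=O_5/(a-b)$. Hence $G_0$ and $G_1$ extend holomorphically to $b=0$, with
\begin{equation}\label{eq:small}
G_0(b)=O(b^2),\qquad G_1(b)=O(b).
\end{equation}

\noindent{\bf Step 2) Consequences of stability.} Fix $y\in\C_+$. Take $s$ imaginary and $u$ real, both small, so that the pair \eqref{eq:pair} is accretive by (C2). Let $a$ be the small root of $(a-s)(y-a)=u^2$, and put
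\[
b=s+y-a,\qquad \delta=\frac{a-s}{b-a},\qquad \omega=\frac u{b-a}.
\]
Then $\omega^2=\delta(1+\delta)$ and \eqref{eq:coords} hold. Moreover $a=s+O(u^2)$, $b=y+O(u^2)$ and $\delta=u^2/(y-s)^2+O(u^4)$. By \eqref{eq:drift}, the slow root is
\begin{equation}\label{eq:expand}
\lambda=s+\big(\lambda_0(a)-a\big)+\delta E(a,b)+O(\delta^2),
\end{equation}
and stability gives $\re\lambda\ge0$.

First take $s=0$. Then \eqref{eq:expand} reads $\lambda=u^2G_0(y)+O(u^4)$. So $\re G_0\ge0$ on $\C_+$. By \eqref{eq:small} and (B), $G_0\equiv0$.

Consequently $E(a,b)=ab^2G_1(b)+O(a^2)$. Now take $s=\mathrm i\theta$ and $u=\theta$, with $\theta$ real and small. Then \eqref{eq:expand} reads
\[
\lambda=\mathrm i\theta+\mathrm i\theta^3G_1(y)+O(\theta^4).
\]
Both signs of $\theta$ are allowed, so $G_1(y)$ is real. A real-valued holomorphic function is constant, and \eqref{eq:small} shows that the constant is zero.
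\end{proof}

\subsection{Main Result}

We now pass to the stiff limit and contradict Lemma~\ref{le:drift}.

\smallskip
\noindent{\bf Step 1) The limiting polynomial.} Give $\lambda,a,\sigma$ weight one and $\delta$ weight two. The function $\chi^\infty$ is not identically zero. Let $P$ be the sum of its Taylor terms of lowest weight, and call that weight $n_0$. By Lemma~\ref{le:infinity},
\[
\chi^{(\epsilon)}(\Lambda,X,\Sigma,\Delta):=\epsilon^{-n_0}\,
\chi\Big(\epsilon\Lambda,\ \epsilon X,\ \frac1{\epsilon\Sigma},\ \epsilon^2\Delta\Big)\ \longrightarrow\ P(\Lambda,X,\Sigma,\Delta)
\]
as $\epsilon\downarrow0$, locally uniformly on $\{\re\Sigma>0\}$. Under this scaling, \eqref{eq:coords} gives
\[
s/\epsilon\to X-\Delta/\Sigma,\qquad \epsilon y\to1/\Sigma,\qquad u^2\to\Delta/\Sigma^2 .
\]
Note that $(\im u)^2=\frac12(|u^2|-\re u^2)$. Consider the open set
\[
\Omega:=\Big\{\re\Lambda<0,\quad \re\Sigma>0,\quad
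\frac12\Big(\Big|\frac\Delta{\Sigma^2}\Big|-\re\frac\Delta{\Sigma^2}\Big)<\re\Big(X-\frac\Delta\Sigma\Big)\re\frac1\Sigma\Big\}.
\]
On any compact subset of $\Omega$, condition (C2) holds for all small $\epsilon$, so $\chi^{(\epsilon)}$ has no zeros there. Since $P$ is a nonzero polynomial, Hurwitz's theorem shows that $P$ has no zeros in $\Omega$.

The set $\Omega$ contains points with $\Delta=0$. So $P|_{\Delta=0}$ is not identically zero, and it must be the lowest homogeneous part of $\chi^\infty|_{\delta=0}$. By Lemmas~\ref{le:order}--\ref{le:fast}, for some $c\ne0$,
\begin{equation}\label{eq:P}
P(\Lambda,X,\Sigma,0)=c\,(\Lambda-X)\prod_{j=1}^m(\Lambda-\kappa_j\Sigma),\qquad n_0=m+1 .
\end{equation}
Define the rational function
\begin{equation}\label{eq:H}
H(X):=1-\frac{\partial_\Delta P}{\partial_\Lambda P}(X,X,1,0)
=1-\frac{\partial_\Delta P(X,X,1,0)}{c\prod_{j=1}^m(X-\kappa_j)} .
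\end{equation}
Since $\Delta$ has weight two, the last numerator has degree at most $m-1$ in $X$, and it is zero if $m=0$. Thus $H(\infty)=1$. Since all $\kappa_j>0$, the function $H$ has no poles in the closed left half-plane.

\smallskip
\noindent{\bf Step 2) $H$ has nonnegative real part.} Fix a real $\theta$ and set $\Sigma=1$. By \eqref{eq:P}, for $(X,\Delta)$ near $(\mathrm i\theta,0)$ the polynomial $P$ has a simple root
\[
\Lambda=X+\Delta\,(H(X)-1)+O(\Delta^2).
\]
If $\Delta\ge0$ and $\re X>\Delta$, every point $(\Lambda,X,1,\Delta)$ with $\re\Lambda<0$ lies in $\Omega$. So the root satisfies $\re\Lambda\ge0$. By continuity this remains true at $X=\mathrm i\theta+\Delta$, where
\[
\Lambda=\mathrm i\theta+\Delta H(\mathrm i\theta)+O(\Delta^2).
\]
Letting $\Delta\downarrow0$ gives $\re H(\mathrm i\theta)\ge0$. By the minimum principle, $\re H\ge0$ on the whole left half-plane.

\smallskip
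\noindent{\bf Step 3) $H$ has a double zero.} By \eqref{eq:drift}, for $X$ near $0$,
\[
\epsilon E(\epsilon X,1/\epsilon)=1-\epsilon^2X-
\frac{\partial_\Delta\chi^{(\epsilon)}}{\partial_\Lambda\chi^{(\epsilon)}}\Big(\frac{\lambda_0(\epsilon X)}\epsilon,X,1,0\Big).
\]
We have $\lambda_0(\epsilon X)/\epsilon\to X$ and $\partial_\Lambda P(0,0,1,0)=c\prod_j(-\kappa_j)\ne0$. So for small $\epsilon$ the right side is holomorphic on a fixed disc around $0$, and it converges there uniformly to $H$. By Lemma~\ref{le:drift}, its value and first derivative vanish at $X=0$ for each such $\epsilon$. Hence $H(X)=O(X^2)$.

\smallskip
Steps 2 and 3 and fact (B) give $H\equiv0$. This contradicts $H(\infty)=1$, and Theorem~\ref{th:barrier} follows. \hfill$\blacksquare$

\section{Proofs for Results in Section~\ref{sec:framework}}\label{app:main}

A round of Algorithm~\ref{alg:main} is the map $\ww\mapsto\ww-\frac12\mathcal R(\ww)$, where
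\[
\mathcal R(\ww):=(\bar\qq,\ \bar\qq-\qq_1,\dots,\bar\qq-\qq_N).
\]
The map $\mathcal R$ is affine. Let $\cL$ be its linear part, obtained by setting all $\cc_i=0$.

Let $T_p(z):=\sum_{k=0}^pz^k/k!$. Expanding around $z=-1$ gives $T_p(z)=\sum_k\gamma_k(1+z)^k$. Hence $\sum_k\gamma_k=1$, and the linear part of a time step is
\begin{equation}\label{eq:Phi}
\Phi=\sum_{k=0}^p\gamma_k\,(I-\cL/2)^k=T_p(-\cL/2).
\end{equation}

We need two lemmas. The first is the energy estimate for one round.

\begin{lemma}\label{le:energy}
Under A\ref{as:sec} with $\alpha<\pi/2$, we have $\norm{(I-\cL/2)\ww}^2\le\norm{\ww}^2-\frac1{12}\norm{\cL\ww}^2$.
\end{lemma}

The second gives Taylor expansions whose remainders do not depend on the stiffness. Put $Z_i:=hA_i$. A \emph{word} is a product of the $Z_i$. A \emph{resolvent expression} is a polynomial in the non-commuting matrices $(I+\tau Z_i)^{-1}$ with $\tau>0$. Under A\ref{as:acc}, the norm of such an expression is at most the sum of the moduli of its coefficients.

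\begin{lemma}\label{le:taylor}
For every $k\ge1$, a resolvent expression equals its Taylor polynomial of degree $k-1$ plus $\sum_{w}R_w\,w$. Here $w$ runs over the words of length $k$, and the $R_w$ are resolvent expressions whose coefficients do not depend on the $Z_i$.
\end{lemma}

\subsection{Proof of Lemma~\ref{le:energy}}

Fix an agent and drop its index. Write $B:=\eta A_i$ and $|\mathbf z|_B^2:=\re\lin{B\mathbf z,\mathbf z}$. Let $B_0$ be the Hermitian part of $B$. By A\ref{as:sec}, $B=B_0^{1/2}(I+\mathrm iS)B_0^{1/2}$ for a Hermitian $S$ with $\norm S\le\tan\alpha$. Therefore
\begin{equation}\label{eq:CS}
|\lin{B\mathbf z,\mathbf z'}|\le\frac{|\mathbf z|_B\,|\mathbf z'|_B}{\cos\alpha}.
\end{equation}

Let $Y:=I-J=KBJ$. We have $\mathbf z=J\mathbf z+Y\mathbf z$ and $\re\lin{Y\mathbf z,J\mathbf z}=K|J\mathbf z|_B^2\ge0$. It follows that
\begin{equation}\label{eq:J}
\norm J\le1,\qquad\norm Y\le1,\qquad |J\mathbf z|_B\le\frac{\norm{\mathbf z}}{2\sqrt K}.
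\end{equation}
With $\Theta:=\sum_{k=1}^pkY^{k-1}$ we have $\norm\Theta\le\beta$ and $F=K^{-1}JY\Theta=BJ^2\Theta$. In particular, $\norm F\le\beta/K\le1/5$.

Let $\yy=(I+B)^{-1}(\xx+\mm)$ and $\vv=\xx-\yy$. Then $\xx=\yy+\vv$ and $\mm=B\yy-\vv$. Since $\qq=\vv+F\vv$, direct expansion gives
\begin{equation}\label{eq:identity}
\re\lin{\mm,\xx}+\re\lin{\qq,\xx-\mm}
=|\yy|_B^2+\norm{\vv}^2+\re\lin{F\vv,\ \yy-B\yy+2\vv}.
\end{equation}
We bound the last term using \eqref{eq:CS}, \eqref{eq:J} and the two expressions for $F$:
\begin{align*}
|\lin{F\vv,\yy}|&=|\lin{BJ(J\Theta\vv),\yy}|\le\frac{\beta}{2\sqrt K\cos\alpha}\,\norm{\vv}\,|\yy|_B,\\
|\lin{F\vv,B\yy}|&=\frac1K\,|\lin{B\yy,J(Y\Theta\vv)}|\le\frac{\beta}{2K^{3/2}\cos\alpha}\,\norm{\vv}\,|\yy|_B .
\end{align*}
By the choice of $K$, the sum of these two bounds is at most
\[
\frac1{\sqrt5}\norm{\vv}\,|\yy|_B\le|\yy|_B^2+\frac1{20}\norm{\vv}^2 .
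\]
Also $2|\lin{F\vv,\vv}|\le\frac25\norm{\vv}^2$. So \eqref{eq:identity} is at least $\frac12\norm{\vv}^2$. Since $\norm{\qq}\le\frac65\norm{\vv}$, it is at least $\frac13\norm{\qq}^2$.

Now average over the agents. Because $\sum_i\mm_i=0$, the terms $\lin{\mm_i,\xx}$ cancel, and
\[
\re\lin{\cL\ww,\ww}=\frac1N\sum_i\re\lin{\qq_i,\xx-\mm_i}\ge\frac1{3N}\sum_i\norm{\qq_i}^2=\frac13\norm{\cL\ww}^2 .
\]
Expanding $\norm{\ww-\frac12\cL\ww}^2$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:taylor}}

For $k=1$, the claim holds for a single resolvent, because $(I+\tau Z_i)^{-1}=I-\tau(I+\tau Z_i)^{-1}Z_i$. It is preserved under linear combinations. It is also preserved under products: if $R=R(0)+\sum_iR_iZ_i$ and $R'=R'(0)+\sum_iR_i'Z_i$, then
\[
RR'=R(0)R'(0)+\sum_i\big(R'(0)R_i+RR_i'\big)Z_i .
\]
Applying the case $k=1$ to each $R_w$ takes us from $k$ to $k+1$. \hfill$\blacksquare$

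\subsection{Proof of Theorem~\ref{th:main}}

\noindent{\bf Part i).} By \eqref{eq:Phi} and Lemma~\ref{le:energy}, $\Phi$ is a convex combination of contractions.

\smallskip
\noindent{\bf Part ii).} After $k$ rounds, the state is $\ww-\frac12\sum_{j<k}(I-\cL/2)^j\mathcal R(\ww)$. So a time step is
\[
\ww\mapsto\ww-Q(\cL)\mathcal R(\ww),\qquad Q(z):=\frac{1-T_p(-z/2)}z .
\]
We have $Q(0)=\frac12$. By Lemma~\ref{le:energy}, a nonzero eigenvalue $z$ of $\cL$ satisfies $|1-z/2|<1$. Since $\gamma_p>0$, this gives $|T_p(-z/2)|<1$, and so $Q(z)\ne0$. Hence $Q(\cL)$ is invertible.

Thus $\ww$ is fixed if and only if $\mathcal R(\ww)=0$, that is, if and only if all $\qq_i$ vanish. Now
\begin{equation}\label{eq:q}
\qq_i=(I+F_i)(I+\eta A_i)^{-1}\big(\eta(A_i\xx-\cc_i)-\mm_i\big),
\end{equation}
and $\norm{F_i}\le1/5$. So the condition is $\mm_i=\eta(A_i\xx-\cc_i)$ for all $i$. The constraint $\sum_i\mm_i=0$ then reads $\bar A\xx=\bar\cc$.

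\smallskip
\noindent{\bf Part iii).} Write $\equiv$ for equality of Taylor series in $Z_1,\dots,Z_N$, up to words of length at least $p+1$. With $Y_i=I-J_i$ we have the formal identity
\[
\frac1KJ_i\sum_{k\ge1}kY_i^k=\frac1KJ_i^{-1}Y_i=\eta A_i .
\]
Hence $F_i\equiv\eta A_i=2Z_i$. By \eqref{eq:q}, $\qq_i\equiv2Z_i\xx-\mm_i$, and so $\bar\qq\equiv2\bar Z\xx$.

Represent the multipliers by $N-1$ registers, using a fixed basis of the zero-sum subspace. Then $\cL$ is block lower triangular up to $\equiv$, and \eqref{eq:Phi} gives
\[
\Phi\equiv\begin{pmatrix}e^{-\bar Z}&0\\ \Phi_{21}&\Phi_{22}\end{pmatrix},\qquad
\Phi_{22}(0)=\vartheta I,\qquad \vartheta:=T_p(-1/2)\in(0,1).
\]
In particular, $1$ is a simple eigenvalue of $\Phi(0)$.

Define columns $S_n$ of polynomials of degree at most $p$ by
\[
S_0=0,\qquad S_{n+1}\equiv(\Phi_{21}+\Phi_{22}S_n)\,e^{\bar Z}.
\]
This is an affine recursion on a finite-dimensional space. Its linear part is $\vartheta$ times the identity, plus a nilpotent map that raises the degree. So $S_n$ converges to a limit $S_\infty$, and the coefficients of all $S_n$ are bounded in terms of $p,\alpha,N$. By construction,
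\begin{equation}\label{eq:formal}
\Phi\begin{pmatrix}I\\S_n\end{pmatrix}\equiv\begin{pmatrix}I\\S_{n+1}\end{pmatrix}e^{-\bar Z}.
\end{equation}
Letting $n\to\infty$ proves \eqref{eq:order} with $\Gamma(h)=\binom{I}{S_\infty}$.

For the error bound, let $t_n=nh$ and $\hat\ww^n:=(\xx(t_n),S_n\xx(t_n))$. Let $U_n$ be the common Taylor polynomial of degree $p$ of the two sides of \eqref{eq:formal}. Below, $t_{n+1}\le T$, and $C'$ depends only on $p,\alpha,N$.

The blocks of $\Phi$ are resolvent expressions. For each word of length $k$ in $\binom{I}{S_n}$, expand the blocks that multiply it by Lemma~\ref{le:taylor}, with remainder words of length $p+1-k$. Every remainder term is a bounded matrix times a word of length $p+1$ applied to $\xx(t_n)$. Therefore
\[
\norm{\Phi\hat\ww^n-U_n\xx(t_n)}\le C'h^{p+1}M .
\]

Similarly, for each word of length $k$ in $\binom{I}{S_{n+1}}$, expand $\xx(t_n+h)$ by Taylor's formula to degree $p-k$, using $\dot\xx=-\bar A\xx$. The integral remainders consist of words of length $p+1$ applied to $\xx(t)$, with $t\in[t_n,t_{n+1}]$. Therefore
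\[
\norm{\hat\ww^{n+1}-U_n\xx(t_n)}\le C'h^{p+1}M .
\]

By Part i), $\norm{\ww^{n+1}-\hat\ww^{n+1}}\le\norm{\ww^n-\hat\ww^n}+2C'h^{p+1}M$. Since $\ww^0=\hat\ww^0$, summing over the steps gives \eqref{eq:error}. \hfill$\blacksquare$

\end{document}
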